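# The Value of Pointwise Disturbance Bounds in Regret Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much worst-case dynamic regret is saved by knowing that a disturbance is bounded at every time step, and not only in energy. The setting is unconstrained linear-quadratic control with measured state and ellipsoidal disturbance bounds, where a semi-definite program (SDP) is known to approximate the regret of the best affine controller within a factor $2/\pi$. We show that for time-varying systems with $n=1,2,3,\dots$ states, the sharp horizon-independent factor is $c_n=1,\,8/\pi^2,\,3/4,\dots$, and that it holds against all nonlinear causal controllers. For stabilisable time-invariant plants, the SDP bound per time step converges to the level already provided by an energy bound in the norm of the ellipsoid. Asymptotically, no affine controller gets below $8/\pi^2$ times this level, and this constant is sharp. For a scalar disturbance and a simple largest Hankel singular value, an $\ell_1$-test decides whether any causal controller gets below the level, unless one of countably many explicit equations holds. In an example with two states, nonlinear controllers save a regret proportional to the horizon while affine controllers do not.

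**Index Terms.** Optimal control, robust control, dynamic regret, semi-definite programming.

## I. INTRODUCTION

A worst-case control design depends on the set of disturbances it guards against. Energy bounds lead to tractable problems, but they allow the disturbance to concentrate in short bursts. Many physical disturbances are instead bounded at each time step, and one expects a controller to profit from knowing this.

Both descriptions have been used for dynamic regret, i.e. the excess cost over the best input sequence in hindsight. For energy bounds, optimal controllers are derived in [1] and [2]. For pointwise ellipsoidal bounds, Didier, Sieber and Zeilinger [3] propose an SDP and show that its value is within a factor $2/\pi$ of the optimum. Their proof treats the regret as a quadratic form and therefore covers affine controllers. In their example, the pointwise bound lowers the certified regret by 29%.

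This raises the question of what a pointwise bound is worth. The reported saving might disappear over long horizons. Conversely, a better affine or nonlinear controller might save much more than the SDP certifies.

*Contributions.* In Section III, we show that for systems with $n$ states no causal controller has a worst-case regret below $c_n$ times the SDP value, where

$$c_n=\frac n\pi\left(\frac{\Gamma(n/2)}{\Gamma((n+1)/2)}\right)^2>\frac2\pi. \tag{1}$$

This constant is sharp over time-varying systems for every $n$, and $c_1=1$. Section IV treats stabilisable time-invariant plants over long horizons. There the SDP saves nothing per time step, and the largest fraction that affine controllers can save is $1-8/\pi^2\approx19\%$. For scalar disturbances and under two non-degeneracy conditions, Section IV-C characterises when no causal controller saves anything. Section V shows that the pointwise bound can be useful to nonlinear controllers only. State and input constraints are not considered.

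*Related Work.* The factor $2/\pi$ in [3] and in its weighted extension [4] comes from the rounding results [5], [6]. In the static problem, [7] improves it to $c_d$, where $d$ is the size of the matrix or the rank of an SDP solution. Here the matrix grows with the horizon, and a nonlinear controller can learn from the rounded disturbance. We address both issues by rounding with a Markov chain on a sphere in $\mathbb R^n$. Our example for the sharpness of $c_n$ is a dynamic version of Grothendieck's [8]. For scalar systems, optimality of affine policies under a different objective is shown in [9].

The Hankel operator in Section IV appears in [2] and, much earlier, in Grenander's prediction game with a variance bound [10]. Our limit for the SDP value is essentially his result. Amplitude-bounded versions of that game arise as evasion games, see [11]. Finally, for a distributionally robust regret with independent disturbances, [12] shows that nonlinear policies can beat affine ones, by an amount that under suitable assumptions vanishes for long horizons.

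*Notation.* We write $\|\cdot\|$ for the Euclidean and induced norms, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_W^2=x^\top Wx$, and $W^\dagger$ for the pseudo-inverse. Bold letters denote stacked sequences. The right shift on $\ell_2$ is $\mathcal Z$. For a filtration $(\mathcal F_k)$ with trivial $\mathcal F_{-1}$, we set $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$ and $\Delta_k=\mathbb E_k-\mathbb E_{k-1}$. Unless indicated otherwise, sums over $k$ run from $0$ to $T-1$.

## II. PROBLEM FORMULATION

We consider the system

$$x_{k+1}=A_kx_k+B_ku_k+E_kw_k,\qquad k=0,\dots,T-1,$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $w_k\in\mathbb R^r$ and known $x_0$. The cost is

$$J=\|x_T\|_{Q_T}^2+\sum_k\left(\|x_k\|_{Q_k}^2+\|u_k\|_{R_k}^2\right).$$

The terminal input in [3] is omitted, since its optimal value is zero. The regret is $J-J^*$, where $J^*$ is the minimum of $J$ over all input sequences for the given $x_0$ and $\mathbf w$.

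**Assumption 1.** For all $k$, we have $Q_k\succ0$ and $R_k\succ0$, the matrix $E_k$ has full column rank, and $\|w_k\|\le1$.

An ellipsoid $w^\top Pw\le1$ is covered by replacing $E_k$ with $E_kP^{-1/2}$. Energy is always measured after this normalisation.

A *causal controller* chooses $u_k$ as a measurable function of $x_0,\dots,x_k$, or equivalently of $w_0,\dots,w_{k-1}$. We define

$$\mathrm{Reg}_T=\inf_{\text{causal}}\ \sup_{\|w_k\|\le1}\,(J-J^*),$$

and write $\mathrm{Reg}^{\rm aff}_T$ for the infimum over affine causal controllers.

We denote the value of the SDP in [3, Theorem 2] by $\bar\gamma_T$. By a Schur complement, it is the least value of $\lambda_0+\dots+\lambda_T$, over $\lambda_i\ge0$ and causal controllers linear in the initial state and $\mathbf w$, such that the regret from the initial state $\alpha x_0$ satisfies

$$J-J^*\le\lambda_T\alpha^2+\sum_k\lambda_k\|w_k\|^2\qquad\forall\,\alpha\in\mathbb R,\ \mathbf w\in\mathbb R^{rT}. \tag{2}$$

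Setting $\alpha=1$ gives $\mathrm{Reg}_T\le\mathrm{Reg}_T^{\rm aff}\le\bar\gamma_T$.

## III. A SHARP BOUND FOR TIME-VARYING SYSTEMS

In Section III-A, the regret is written as a prediction error. Section III-B evaluates this error for random disturbances, and Section III-C turns a dual solution of the SDP into a bounded disturbance which no controller predicts well.

### A. Regret as a prediction error

Starting from $S_T=Q_T$, define

$$\bar R_k=R_k+B_k^\top S_{k+1}B_k,\qquad K_k=\bar R_k^{-1}B_k^\top S_{k+1}A_k,$$

$$F_k=A_k-B_kK_k,\qquad S_k=Q_k+A_k^\top S_{k+1}F_k.$$

Let $L_k=\bar R_k^{-1/2}B_k^\top$ and $G_k=S_{k+1}E_k$. With $q_T=0$ and $F_T=0$, let

$$q_k=G_kw_k+F_{k+1}^\top q_{k+1}. \tag{3}$$

The following identity is standard, see e.g. [13].

**Lemma 1.** With $v_k=-\bar R_k^{1/2}(u_k+K_kx_k)$, it holds that

$$J-J^*=\sum_k\|v_k-L_kq_k\|^2=\|\mathbf v-N\mathbf w\|^2,$$

where $N$ is block upper triangular, $N_{j,k}=L_j\Psi_{k,j}^\top G_k$ for $k\ge j$, and $\Psi_{k,j}=F_k\cdots F_{j+1}$ with $\Psi_{j,j}=I$.

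*Proof.* By backward induction, the optimal non-causal cost-to-go from $x_k$ is $\|x_k\|^2_{S_k}+2x_k^\top F_k^\top q_k$ plus a term independent of $x_k$. Indeed, the stage cost plus the next cost-to-go is a quadratic function of $u_k$, whose minimum has this form and which exceeds its minimum by $\|u_k+K_kx_k+\bar R_k^{-1}B_k^\top q_k\|_{\bar R_k}^2$. These excesses sum to $J-J^*$. ∎

The change of variables from $\mathbf u$ to $\mathbf v$ is a bijection on causal controllers and on affine causal controllers. The latter are given by $\mathbf v=\mathbf v^0+D\mathbf w$ with $D$ strictly block lower triangular. By symmetry, $\mathbf v^0=0$ is optimal. Setting $\alpha=0$ shows that $\mathbf v^0=0$ and $\lambda_T=0$ are also optimal in (2). Define

$$\mathcal X=\{X\succeq0\mid \operatorname{tr}X_{k,k}\le1\ \forall k\},\qquad \rho(D,X)=\operatorname{tr}\big((D-N)X(D-N)^\top\big),$$

where $X_{k,k}$ are the $r\times r$ diagonal blocks. The set $\mathcal X$ is convex and compact with non-empty interior, and $\rho$ is convex in $D$ and linear in $X$. SDP duality and the minimax theorem [14] thus give

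$$\bar\gamma_T=\min_D\max_{X\in\mathcal X}\rho(D,X)=\max_{X\in\mathcal X}\min_D\rho(D,X). \tag{4}$$

### B. Random disturbances

Let $\mathbf w$ be square integrable and adapted to a filtration $(\mathcal F_k)$. Its *Bayes regret* $\mathcal B$ is the minimum of $\mathbb E\|\mathbf v-N\mathbf w\|^2$ over all $\mathcal F_{k-1}$-measurable $v_k$. If $\|w_k\|\le1$ almost surely, then $\mathrm{Reg}_T\ge\mathcal B$. Let

$$W_k=\sum_{j=0}^k\Psi_{k,j}L_j^\top L_j\Psi_{k,j}^\top.$$

**Lemma 2.** The Bayes regret is

$$\mathcal B=\sum_k\mathbb E\|\Delta_kq_k\|_{W_k}^2. \tag{5}$$

If $\xi_k\in\mathbb R^n$ are square integrable martingale differences and $p_k=F_kp_{k-1}+W_k\xi_k$ with $p_{-1}=0$, then

$$\sum_k\mathbb E\,\xi_k^\top W_k\Delta_kq_k=\sum_k\mathbb E\,p_k^\top G_kw_k. \tag{6}$$

*Proof.* The optimal choice is $v_j=\mathbb E_{j-1}L_jq_j$. Its error is the orthogonal sum $\sum_{k\ge j}L_j\Delta_kq_j$. Since $w_j,\dots,w_{k-1}$ are $\mathcal F_{k-1}$-measurable, (3) gives $\Delta_kq_j=\Psi_{k,j}^\top\Delta_kq_k$. Summing over $j$ yields (5).

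As $\xi_k$ is a martingale difference, the left side of (6) equals $\mathbb E\sum_k(p_k-F_kp_{k-1})^\top q_k$. Summation by parts and (3) give the right side. ∎

### C. The sharp constant

Let $\theta$ be uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$. Then $\mathbb E\theta\theta^\top=I$, and each coordinate has mean absolute value $\sqrt{c_n}$. For every matrix $C$ with $n$ columns,

$$\mathbb E\|C\theta\|\ge\sqrt{c_n}\,\|C\|_F. \tag{7}$$

To see this, rotate and scale so that $C^\top C=\operatorname{diag}(\alpha_i)$ with $\sum_i\alpha_i=1$, and use $(\sum_i\alpha_i\theta_i^2)^{1/2}\ge\sum_i\alpha_i|\theta_i|$.

**Theorem 1.** Under Assumption 1, it holds for all $T$, $m$, $r$ and $x_0$ that

$$c_n\bar\gamma_T\le\mathrm{Reg}_T\le\mathrm{Reg}^{\rm aff}_T\le\bar\gamma_T.$$

For every $n$, the infimum of $\mathrm{Reg}^{\rm aff}_T/\bar\gamma_T$ over all horizons and all systems with $n$ states and $\bar\gamma_T>0$ equals $c_n$.

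*Proof.* We start from a Gaussian disturbance, which is optimal in (4) but unbounded. Let $\mathbf w\sim\mathcal N(0,X^*)$ for a maximiser $X^*$, with its natural filtration. Its conditional expectations are linear, so $\mathcal B=\bar\gamma_T$. Apply Lemma 2 with $\xi_k=\Delta_kq_k$, and let $\Sigma_k$ and $Z_k$ be the covariances of $p_k$ and $W_k\xi_k$. Then

$$\Sigma_k=F_k\Sigma_{k-1}F_k^\top+Z_k,\qquad\Sigma_{-1}=0. \tag{8}$$

By (5), (6), the Cauchy–Schwarz inequality and $\mathbb E\|w_k\|^2\le1$,

$$\bar\gamma_T=\sum_k\operatorname{tr}(W_k^\dagger Z_k)=\sum_k\mathbb E\,p_k^\top G_kw_k\le\sum_k\|G_k^\top\Sigma_k^{1/2}\|_F. \tag{9}$$

Next, we reproduce these covariances with a Markov chain on the sphere. For $k\ge1$, let $M_k=(\Sigma_k^{1/2})^\dagger F_k\Sigma_{k-1}^{1/2}$. Since $F_k\Sigma_{k-1}F_k^\top\preceq\Sigma_k$, we have

$$\|M_k\|\le1,\qquad\Sigma_k^{1/2}M_k=F_k\Sigma_{k-1}^{1/2}.$$

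In a singular value decomposition of $M_k$, replace each singular value by a random sign with that mean. This gives a random orthogonal matrix $U_k$ with $\mathbb EU_k=M_k$. Draw $\theta_0$ uniformly on the sphere of radius $\sqrt n$, draw the $U_k$ independently of it and of each other, and set

$$\theta_k=U_k\theta_{k-1},\qquad p'_k=\Sigma_k^{1/2}\theta_k,\qquad p'_{-1}=0.$$

Every $\theta_k$ is uniform on the sphere. In the filtration generated by this chain, $\mathbb E_{k-1}p'_k=F_kp'_{k-1}$. Hence $p_k'-F_kp_{k-1}'$ is a martingale difference, and by (8) its covariance is $Z_k$. It therefore lies almost surely in the range of $W_k$. With $\xi_k'=W_k^\dagger(p_k'-F_kp'_{k-1})$, we obtain

$$p'_k=F_kp'_{k-1}+W_k\xi_k',\qquad\sum_k\mathbb E\|\xi'_k\|_{W_k}^2=\sum_k\operatorname{tr}(W_k^\dagger Z_k)=\bar\gamma_T.$$

Now let $w_k'=G_k^\top p_k'/\|G_k^\top p_k'\|$, with $w'_k=0$ if the denominator vanishes. This disturbance is adapted and admissible. Denote its Bayes regret by $\mathcal B'$. Using (9), (7), and then Lemma 2 with the Cauchy–Schwarz inequality,

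$$\sqrt{c_n}\,\bar\gamma_T\le\sum_k\mathbb E\|G_k^\top p_k'\|=\sum_k\mathbb E\,p_k'^\top G_kw_k'\le\sqrt{\bar\gamma_T\,\mathcal B'}.$$

Thus $\mathrm{Reg}_T\ge\mathcal B'\ge c_n\bar\gamma_T$.

For sharpness, let $g_0,g_1,\dots$ be equidistributed on the unit sphere of $\mathbb R^n$. Take $m=n$, $r=1$, $A_k=Q_k=R_k=I$, $E_k=g_k/(T-k)$, $B_0=I$, and $B_k=0$ for $k\ge1$. Then $S_{k+1}=(T-k)I$, and the only non-zero block of $N\mathbf w$ is the first one, $(T+1)^{-1/2}\sum_kg_kw_k$. The controller $\mathbf v=0$ gives

$$(T+1)\,\mathrm{Reg}^{\rm aff}_T\le\max_{\|y\|=1}\Big(\sum_k|y^\top g_k|\Big)^2=\Big(\frac{c_n}n+o(1)\Big)T^2.$$

Here the averages converge uniformly in $y$ because they are 1-Lipschitz. The first block row of $D$ is zero, so the choice $X_{j,k}=g_j^\top g_k$ in (4) gives

$$(T+1)\bar\gamma_T\ge\Big\|\sum_kg_kg_k^\top\Big\|_F^2\ge\frac{T^2}n.$$

Letting $T\to\infty$ completes the proof. ∎

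**Corollary 1.** Under Assumption 1 with $n=1$, the controller obtained from the SDP is exactly regret optimal among all causal controllers.

Note that $c_n\to2/\pi$. The factor in [3] is therefore approached only as the number of states grows, however long the horizon is.

## IV. TIME-INVARIANT SYSTEMS

We now compare pointwise and energy bounds over long horizons. Section IV-A introduces the relevant Hankel operator. Affine and nonlinear controllers are treated in Sections IV-B and IV-C.

### A. Reduction to a Hankel operator

**Assumption 2.** The matrices $A,B,E,Q,R$ are constant and $(A,B)$ is stabilisable.

Under Assumptions 1 and 2, the matrices $S_k,F_k,G_k,L_k$ converge exponentially in $T-k$ to limits $S,F,G,L$, and $F$ is Schur stable [15, Ch. 14]. Define

$$f_j=L(F^\top)^jG,\qquad H=[f_{i+j}]_{i,j\ge0},\qquad\sigma=\|H\|.$$

By [2], $\sigma^2$ is the optimal infinite-horizon regret per unit of disturbance energy. Since admissible disturbances have energy at most $T$, the level to improve on is $\sigma^2T$. We exclude the trivial case $\sigma=0$ throughout.

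**Lemma 3.** Replacing $N_{j,k}$ by $f_{k-j}$ for all $k\ge j$ changes each of $\mathrm{Reg}_T$, $\mathrm{Reg}_T^{\rm aff}$ and $\bar\gamma_T$ by $O(\sqrt T)$.

*Proof.* For some $\tau<1$, we have $\Psi_{k,j}=O(\tau^{k-j})$ and $F^j=O(\tau^j)$, while $F_k-F$, $G_k-G$ and $L_k-L$ are $O(\tau^{T-k})$. The identity

$$\Psi_{k,j}-F^{k-j}=\sum_{i=j+1}^k\Psi_{k,i}(F_i-F)F^{i-j-1}$$

then gives $\|N_{j,k}-f_{k-j}\|=O(\tau^{T-j})$. These errors sum to $O(1)$ over $0\le j\le k<T$. By the triangle inequality, applied in mean square in the case of (4), the square root of each value changes by $O(1)$. All three values are $O(T)$. ∎

From now on, $N$ denotes this Toeplitz matrix. Lemma 2 applies with constant $F,G,L$, since its proof only uses (3). Let $\delta^{(k)}=(\Delta_kw_{k+j})_{j\ge0}$, padded with zeros for $k+j\ge T$. Then (5) becomes

$$\mathcal B=\sum_k\sum_{i=0}^k\mathbb E\|(H\delta^{(k)})_i\|^2. \tag{10}$$

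The operator $H$ has finite rank, so there is a real unit vector $V=(V_j)_{j\ge0}$ with $\|HV\|=\sigma$. It lies in the range of $H^\top$, so $V_j=G^\top F^j\nu$ for some $\nu\in\mathbb R^n$. In particular, $V(z)=\sum_jV_jz^j$ is rational without poles in $|z|\le1$.

As in [10], we use $V$ as a moving-average filter. If $\epsilon_k$ are scalar martingale differences with uniformly bounded variances, then

$$w_k=\sum_{j=0}^kV_j\epsilon_{k-j}\quad\Longrightarrow\quad\mathcal B=\sigma^2\sum_k\mathbb E\epsilon_k^2+O(1). \tag{11}$$

Indeed, $\delta^{(k)}$ is $\epsilon_kV$ truncated after $T-k$ entries, and the two truncations in (10) change the $k$-th term by $O(\tau^k+\tau^{T-k})$.

Let $X^V\in\mathcal X$ be the covariance of $T$ consecutive values of the stationary process $\sum_{j\ge0}V_j\epsilon_{k-j}$, with independent standard Gaussian $\epsilon_k$. It dominates the covariance of the process in (11), which omits the terms with $j>k$. Therefore

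$$\min_D\rho(D,X^V)\ge\sigma^2T-O(1). \tag{12}$$

### B. Affine controllers

We use the matrix version of Nehari's theorem [16, Ch. 2]. It states that for $f(z)=\sum_{j\ge0}f_jz^j$ there is a bounded function $d(z)=\sum_{j\ge1}d_jz^{-j}$ with $\|f(z)-d(z)\|\le\sigma$ almost everywhere on the unit circle. Taking real parts, we may assume that the $d_j$ are real.

**Theorem 2.** Under Assumptions 1 and 2 with $\sigma>0$,

$$\lim_{T\to\infty}\frac{\bar\gamma_T}{\sigma^2T}=1,\qquad\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}{\sigma^2T}\ge c_n,\qquad\liminf_{T\to\infty}\frac{\mathrm{Reg}^{\rm aff}_T}{\sigma^2T}\ge\frac8{\pi^2}.$$

There are such plants with $n=2$ and $r=1$ for which $\limsup_T\mathrm{Reg}^{\rm aff}_T/(\sigma^2T)$ is arbitrarily close to $8/\pi^2$.

*Proof.* The controller $v_k=\sum_{j=1}^kd_jw_{k-j}$ satisfies $\|D-N\|\le\sigma$, so $\bar\gamma_T\le\sigma^2T$. Together with (4) and (12), this proves the first claim. The second follows from Theorem 1.

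For the third claim, we use a square wave with random frequency. Draw $\omega\in[0,2\pi)$ with density $\|V(e^{i\omega})\|^2/(2\pi)$, and an independent uniform phase $\phi$. Let $y$ be $V(e^{i\omega})/\|V(e^{i\omega})\|$, multiplied by a unimodular number such that $y^\top y$ is real. Then $y=y'-iy''$ with orthogonal real vectors satisfying $\|y'\|^2+\|y''\|^2=1$. With $\psi_k=\phi-\omega k$, set

$$h_k=y'\cos\psi_k+y''\sin\psi_k,\qquad w_k=y'\operatorname{sgn}\cos\psi_k+y''\operatorname{sgn}\sin\psi_k.$$

We have $\|w_k\|\le1$ and

$$\mathbb Eh_kh_l^\top=\tfrac12\operatorname{Re}\mathbb E\big[yy^*e^{-i\omega(k-l)}\big]=\tfrac12X^V_{k,l}.$$

As a function of $\phi$, the difference $\mathbf w-\frac4\pi\mathbf h$ contains only harmonics of order at least three, so it is uncorrelated with $\mathbf h$. Hence $\mathbb E\mathbf w\mathbf w^\top\succeq\frac8{\pi^2}X^V$, and (12) gives the claim.

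For sharpness, fix $\omega$ with $\omega/\pi$ irrational. Let $A$ be the planar rotation by $-\omega$, and let $B=R=I$, $E=[1\ \ 0]^\top$ and $Q=\frac{s^2}{1+s}I$ with $s>0$. Then $S=sI$ and $F=\varrho A$, where $\varrho=1/(1+s)$. Identifying $\mathbb R^2$ with $\mathbb C$ and dropping a common positive factor, we have $f_j=\mu^j$ with $\mu=\varrho e^{i\omega}$. The real operator $H$ has rank at most two and $\|H\|_F=(1-\varrho^2)^{-1}$, so

$$(1-\varrho^2)^{-2}\le2\sigma^2. \tag{13}$$

For $\kappa\in(0,1)$, define

$$\chi(z)=\frac{1-\kappa\varrho}{1-\varrho^2}\cdot\frac{1-\bar\mu/z}{1-\mu z}\cdot\frac1{1-\kappa e^{-i\omega}/z}.$$

This function has the same residue at $1/\mu$ as $f(z)=1/(1-\mu z)$. Thus $f-\chi$ has no pole in $|z|\ge1$ and vanishes at infinity. It defines a strictly causal linear controller whose prediction error is $\chi(z)\mathbf w$, where $z$ acts as the forward shift and $\mathbf w$ is extended by zero.

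The middle factor of $\chi$ has modulus one on the unit circle. By Parseval's identity, the regret is at most

$$\Big(\frac{1-\kappa\varrho}{1-\varrho^2}\Big)^2\sum_{k=0}^\infty\Big|\sum_{j\ge0}\kappa^je^{-i\omega j}w_{k-j}\Big|^2.$$

Each inner sum has modulus at most $\beta_\kappa=\max_\psi\sum_{j\ge0}\kappa^j|\cos(\omega j+\psi)|$, and the terms with $k\ge T$ contribute $O(1)$. With (13),

$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T^{\rm aff}}{\sigma^2T}\le2(1-\kappa\varrho)^2\beta_\kappa^2.$$

By equidistribution, the averages of $|\cos(\omega j+\psi)|$ over $j$ converge to $2/\pi$ uniformly in $\psi$. Hence $(1-\kappa)\beta_\kappa\to2/\pi$ as $\kappa\to1$. Letting first $\varrho\to1$ and then $\kappa\to1$ gives $8/\pi^2$. ∎

Note that the bound for affine controllers does not depend on $n$. Since $c_2=8/\pi^2$, the example also shows that for two states the constant in Theorem 1 is sharp among time-invariant plants.

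### C. Nonlinear controllers

We now determine when the pointwise bound has no long-run value for any causal controller.

**Assumption 3.** The disturbance is scalar, i.e. $r=1$, and $\sigma>0$ is a simple singular value of $H$.

**Lemma 4.** Under Assumptions 1–3, $V(z)$ has no zero in $|z|\le1$.

*Proof.* On complex $\ell_2$, the operator $\Pi=\sigma^2I-H^*H\succeq0$ has kernel $\mathbb CV$. The Hankel identity $H\mathcal Z=\mathcal Z^*H$ implies $\mathcal Z^*\Pi\mathcal Z-\Pi\succeq0$.

Suppose that $V(\alpha)=0$ with $|\alpha|\le1$. Then $V=(\mathcal Z-\alpha)y$ for some $y\in\ell_2\setminus\mathbb CV$. Since $\Pi V=0$,

$$y^*(\mathcal Z^*\Pi\mathcal Z-\Pi)y=(|\alpha|^2-1)\,y^*\Pi y\le0.$$

It follows that $\Pi y=\mathcal Z^*\Pi\mathcal Zy=\alpha\mathcal Z^*\Pi y$. Iterating gives $\|\Pi y\|\le\|\mathcal Z^{*j}\Pi y\|\to0$. Thus $y\in\mathbb CV$, a contradiction. ∎

We can therefore define exponentially decaying coefficients $a_j$ by

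$$\frac{V_0}{V(z)}=1-\sum_{j\ge1}a_jz^j. \tag{14}$$

**Theorem 3.** Let Assumptions 1–3 hold.

1. If $\sum_j|a_j|\le1$, then $\mathrm{Reg}_T/T\to\sigma^2$.
2. If $\sum_j|a_j|>1$ and

$$\sum_{j\ge1}a_js_j\ne1\quad\text{for every periodic sequence of signs }s_j\in\{\pm1\}, \tag{15}$$

then $\limsup_T\mathrm{Reg}_T/T<\sigma^2$.

*Proof.* Theorem 2 gives $\limsup_T\mathrm{Reg}_T/T\le\sigma^2$. Write $\hat w_k=\sum_{j=1}^ka_jw_{k-j}$.

For the first claim, draw signs $w_k$ successively with conditional mean $\hat w_k$, which is possible since $|\hat w_k|\le1$. This is a discrete autoregression, cf. [17]. The variables $\epsilon_k=(w_k-\hat w_k)/V_0$ are bounded martingale differences, and (14) gives $w_k=\sum_{j=0}^kV_j\epsilon_{k-j}$. Since $\|V\|=1$,

$$T=\sum_k\mathbb Ew_k^2\le\sum_k\mathbb E\epsilon_k^2.$$

Hence (11) yields $\mathrm{Reg}_T\ge\sigma^2T-O(1)$.

For the second claim, suppose that $\mathrm{Reg}_T/T\to\sigma^2$ along a subsequence. We derive a contradiction in three steps.

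*Step 1: The worst-case disturbance is nearly autoregressive.* A causal controller on $\{\pm1\}^T$ extends to $[-1,1]^T$ by averaging over independent signs with means $w_k$. The extension is causal, and by Jensen's inequality its worst-case regret is no larger. By the minimax theorem, $\mathrm{Reg}_T$ is therefore the largest Bayes regret of a distribution on $\{\pm1\}^T$ with its natural filtration. The Bayes regret is concave in the distribution and invariant under $\mathbf w\mapsto-\mathbf w$, so we can choose a maximiser with zero mean. For this distribution,

$$\mathbf w=\sum_k\mathcal Z^k\delta^{(k)},\qquad\sum_k\mathbb E\|\delta^{(k)}\|^2=T. \tag{16}$$

Decompose $\delta^{(k)}=\epsilon_kV+\eta^{(k)}$ with $\eta^{(k)}\perp V$. Both $\epsilon_k$ and $\eta^{(k)}$ are martingale differences. If $\sigma_2<\sigma$ is the second singular value of $H$, then (10) gives

$$\mathrm{Reg}_T\le\sigma^2T-(\sigma^2-\sigma_2^2)\sum_k\mathbb E\|\eta^{(k)}\|^2.$$

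Thus $\sum_k\mathbb E\|\eta^{(k)}\|^2=o(T)$ along the subsequence. Apply the filter (14) to the first identity in (16). By orthogonality of martingale differences,

$$w_k-\hat w_k=V_0\epsilon_k+\zeta_k,\qquad\sum_k\mathbb E\zeta_k^2\le\Big(1+\sum_j|a_j|\Big)^2\sum_k\mathbb E\|\eta^{(k)}\|^2=o(T). \tag{17}$$

*Step 2: A stationary limit.* Extend $\mathbf w$ to all integer times by the value $+1$, and shift it by a uniformly distributed $k\in\{0,\dots,T-1\}$. The space $\{\pm1\}^{\mathbb Z}$ is compact, so along a further subsequence the distributions converge weakly. The limit is stationary.

On this space, $\tilde w_0=\sum_{j\ge1}a_jw_{-j}$ is a continuous function. Before the shift, the corresponding sum differs from $\hat w_k$ by at most $\sum_{j>k}|a_j|$. By (17), the limit process therefore satisfies $\mathbb E[(w_0-\tilde w_0)\varphi]=0$ for every function $\varphi$ of finitely many of $w_{-1},w_{-2},\dots$. Hence

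$$\mathbb E[w_0\mid w_{-1},w_{-2},\dots]=\tilde w_0,$$

and in particular $|\tilde w_0|\le1$ almost surely.

If $|\tilde w_0|<1$ almost surely, then by induction every finite word of signs has positive probability. Continuity would then give $|\tilde w_0|\le1$ for every sequence, contradicting $\sum_j|a_j|>1$. After changing the sign of the process if necessary, we conclude that $\mathbb P(\tilde w_0=1)>0$.

*Step 3: A periodic sequence.* We adapt a minimal-dimension argument from the theory of random matrix products [18]. As (14) is rational without poles in $|z|\le1$, there is a realisation $a_j=\hat C\hat A^{j-1}\hat B$ with $\hat A$ Schur stable. The state $y_k=\sum_{j\ge1}\hat A^{j-1}\hat Bw_{k-j}$ is stationary, and $\tilde w_0=\hat Cy_0$.

Among the affine subspaces $\mathcal L\subseteq\{y\mid\hat Cy=1\}$ with $\mathbb P(y_0\in\mathcal L)>0$, choose one of minimal dimension. By Poincaré recurrence, there are an $\ell\ge1$ and a fixed word of length $\ell$ such that, with positive probability, $y_0\in\mathcal L$, $y_\ell\in\mathcal L$ and $(w_0,\dots,w_{\ell-1})$ equals this word. On this event $y_\ell=\Theta(y_0)$, where $\Theta$ is a fixed affine map with linear part $\hat A^\ell$.

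The affine subspace $\mathcal L\cap\Theta^{-1}(\mathcal L)$ thus has positive probability, and by minimality it equals $\mathcal L$. Hence $\Theta(\mathcal L)\subseteq\mathcal L$. The iterates of $\Theta$ converge to its fixed point, which therefore lies in $\mathcal L$. This fixed point is $\sum_{j\ge1}\hat A^{j-1}\hat Bs_j$, where $(s_j)$ repeats the reversed word periodically. Applying $\hat C$ gives $\sum_ja_js_j=1$, contradicting (15). ∎

**Remark 1.** The coefficients $a_j$ are obtained from $n\times n$ matrices. For the Gramians $W=FWF^\top+L^\top L$ and $Y=F^\top YF+GG^\top$, the largest eigenvalue of $WY$ is $\sigma^2$, and $V_j\propto G^\top F^j\nu$ for a corresponding eigenvector $\nu$. Condition (15) excludes countably many linear equations in the $a_j$. Theorem 3 makes no claim when one of them holds and $\sum_j|a_j|>1$.

## V. EXAMPLES

The mass-spring-damper system in [3] has two states, and the reported SDP value for $T=100$ is $2955$. The factor $2/\pi$ gives a lower bound of about $1881$ for affine controllers. Theorem 1 raises it to about $2395$ and extends it to all causal controllers. By Theorem 2, any saving per time step that the SDP certifies over the infinite-horizon energy-based level disappears as the horizon grows.

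As a second example, let $b\in(0,1)$ and consider

$$x_{k+1}=\begin{bmatrix}0&1\\0&0\end{bmatrix}x_k+\begin{bmatrix}0\\1\end{bmatrix}u_k+\begin{bmatrix}2b\\1-b^2\end{bmatrix}w_k,\qquad Q=I,\quad R=1. \tag{18}$$

**Corollary 2.** For system (18), $\mathrm{Reg}^{\rm aff}_T/T\to\sigma^2=4/3$ for every $b\in(0,1)$. If $b\le1/2$, then also $\mathrm{Reg}_T/T\to4/3$. If $b>1/2$ is rational, then $\limsup_T\mathrm{Reg}_T/T<4/3$.

*Proof.* The Riccati equation gives $S=\operatorname{diag}(1,2)$ and $F=A$. The non-zero part of $H$ is

$$\frac2{\sqrt3}\begin{bmatrix}1-b^2&b\\b&0\end{bmatrix},$$

with eigenvalues $2/\sqrt3$ and $-2b^2/\sqrt3$. Hence $\sigma^2=4/3$, Assumption 3 holds, and $V(z)\propto1+bz$.

The covariance $X^V$ has correlation $b/(1+b^2)$ at lag one and zero at larger lags. It is realised by the following sign process. With probability $2b/(1+b^2)$, hold independent fair signs for two steps each, with a uniformly random parity of the switching times. Otherwise, draw an independent fair sign at every step. Thus (12) and Theorem 2 give the claim for affine controllers.

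Since $a_j=-(-b)^j$, we have $\sum_j|a_j|=b/(1-b)$, which is at most one exactly when $b\le1/2$. A violation of (15) would give $\sum_{j=1}^\ell\pm b^j=1-b^\ell$ for some $\ell\ge1$ and some choice of signs. Then $1/b$ would be a root of a monic integer polynomial, which is impossible for a rational number in $(1,2)$. Theorem 3 gives the remaining claims. ∎

For instance, at $b=2/3$ the SDP controller is asymptotically optimal among affine controllers. Nevertheless, nonlinear controllers improve on its worst-case regret by an amount proportional to $T$.

## VI. CONCLUSION

We quantified the value of pointwise ellipsoidal disturbance bounds in unconstrained regret optimal control. For $n$ states, the SDP of [3] is within the sharp factor $c_n$ of the best causal controller, and it is exact for scalar systems. For stabilisable time-invariant plants, its bound per time step tends to the energy-based level, of which affine controllers can save at most the sharp fraction $1-8/\pi^2$. For scalar disturbances, under Assumption 3 and condition (15), some causal controller saves a positive fraction exactly when $\sum_j|a_j|>1$.

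The largest long-run saving of nonlinear controllers over time-invariant plants of arbitrary order remains open. Theorem 2 places it between $1-8/\pi^2$ and $1-2/\pi$.
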